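# Sharp Upload Bounds for Linear Cache-Aided Multi-User PIR with Low Subpacketization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the upload cost of cache-aided multi-user private information retrieval (MuPIR). There are $B$ non-colluding servers, $N$ files and $K$ cooperating users, each caching a fraction $t/K$ of the library. The placement delivery array (PDA) scheme of Vaidya and Rajan uploads $BK(N-1)\log_2 B$ bits, and they left its optimality open.

Our lower bounds concern linear schemes with uncoded placement, subpacketization $L=o(N)$, and rate at most $o(1/L)$ above the asymptotic optimum, for integer $t$ and $N\to\infty$. For two servers and $2\le t\le K-1$, the minimum upload in this class is $(2K+o(1))N$ bits. For every fixed $B$, it is $BKN\log_2B$ up to a relative error $O(\log^2t/t)$, uniformly in $K$.

With many servers, the PDA scheme can be improved by an unbounded factor. For each $K$ and $t$ and infinitely many $B$, we give a scheme that uploads only $B(t+1)N\log_2B$ bits, with the same subpacketization and asymptotic rate.

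## I. Introduction

Private information retrieval (PIR) [1] hides a user's request from each of several servers. Coded caching [2] uses local storage to make one transmission serve several users. Zhang et al. [3] combined the two, and Vaidya and Rajan [4] then greatly reduced the subpacketization and upload cost. In [4], every user still draws a full PIR query of its own. We ask whether cooperating users can share this cost.

*Notations.* We write $[n]=\{1,\dots,n\}$, $T+k=T\cup\{k\}$ and $T-k=T\setminus\{k\}$. The logarithm $\log$ is binary, and $\mathrm{KL}$ is relative entropy.

### A. Coded Caching and Placement Delivery Arrays

A $(K,F,Z,S)$ PDA [5] is an $F\times K$ array $[p_{f,k}]$ over $[S]\cup\{*\}$ that uses every integer and has $Z$ stars per column. Whenever distinct cells $(f,k)$ and $(f',k')$ hold the same integer, $p_{f,k'}=p_{f',k}=*$.

The scheme of [2] corresponds to the *MAN-PDA*. Its rows are the $t$-subsets $T$ of $[K]$, and its integers label the $(t+1)$-subsets. Cell $(T,k)$ is a star if $k\in T$ and is $T+k$ otherwise. Thus $F=\binom Kt$ and $S=\binom K{t+1}$. Its rate $S/F$ is optimal under uncoded placement when $N\ge K$ [6], [7].

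### B. Private Information Retrieval

For one user, the minimum upload at capacity is $B(N-1)\log B$ bits. This was proved for decomposable codes in [8], and for all codes under a maximum-download criterion in [9]. Isoperimetric lower bounds for linear two-server schemes go back to [10].

Such bounds need not add up over users. Take two servers and no caches. Choose vectors $g_1,\dots,g_N\in\mathbb F^K$, any $K$ of them independent, in the spirit of the MDS mixing in [11]. A query $q\in\{0,1\}^N$ is answered by $\sum_nq_nW_ng_n$. Two uniform queries that differ exactly at the demanded files then serve all $K$ users, with rate $2K$ and only $2N$ bits of upload.

### C. Cache-Aided Private Information Retrieval

The product design of [3] and its refinement in [12] have subpacketization exponential in $N$. With the MAN-PDA, the scheme of [4] has subpacketization $(B-1)F$ and upload $BK(N-1)\log B$. Its rate increases with $N$ to

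$$R_0=\frac B{B-1}\cdot\frac{K-t}{t+1}.$$

### D. Our Contributions

Theorems 1 and 2 concern linear schemes with uncoded placement, low subpacketization and near-optimal rate, as specified in Definition 1.

- Theorem 1 shows that, for two servers and $t\ge2$, the leading constant in the upload of [4] is optimal.
- Theorem 2 shows that, for any fixed $B$, this constant is asymptotically optimal as $t$ grows.
- Theorem 3 gives a scheme for suitable large primes $B$ in which the coding gain $t+1$ replaces $K$ in the upload.

## II. System Model

Each file consists of $L$ packets, where $L$ is the subpacketization level. We treat a packet as a symbol of a finite field $\mathbb F$, which may depend on $N$.

*Placement Phase.* Each user stores at most a fraction $t/K$ of the $NL$ packets, without coding. The placement is otherwise arbitrary and is known to the servers.

*Private Delivery Phase.* Given the demands $\mathbf d\in[N]^K$, the users draw queries $(Q_0,\dots,Q_{B-1})$ from any finitely supported joint law, independently of the files. Privacy means that the law of each $Q_b$ does not depend on $\mathbf d$.

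Server $b$ broadcasts an $\mathbb F$-linear function of the library, determined by $b$ and $Q_b$. User $k$ must recover file $d_k$ without error from its cache, $\mathbf d$, and all queries and answers.

The rate $R$ is the expected number of broadcast packets divided by $L$. As in [4], the upload cost is $U=\sum_bH(Q_b)$.

**Definition 1.** Fix $B\geq2$, $K$ and $t\in[K-1]$. A sequence of such schemes with $N\to\infty$ is *efficient* if $L=o(N)$ and $R\le R_0+o(1/L)$. Let $U^*(B,K,t)$ be the infimum of $\liminf U/N$ over efficient sequences.

For bounded $L$, efficiency asks only that $\limsup R\le R_0$. The proof of Lemma 3 shows that no smaller limit is possible. The scheme of [4] is efficient, so $U^*\le BK\log B$.

## III. Main Results

**Theorem 1.** For $2\le t\le K-1$,

$$U^*(2,K,t)=2K.$$

For $t=1$, we have $2(K-1)\le U^*(2,K,1)\le2K$.

**Theorem 2.** For every $B\ge2$ there is a constant $c_B$ such that, whenever $2\le t\le K-1$,

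$$\Big(1-c_B\frac{\log^2t}{t}\Big)BK\log B\le U^*(B,K,t)\le BK\log B.$$

**Theorem 3.** Fix a $(K,F,Z,S)$ PDA with at most $t$ stars in each row. Let $B\equiv1\pmod{2^S-1}$ be a prime that is sufficiently large in terms of the PDA. For every $N$, there is a linear MuPIR scheme with uncoded placement, cache fraction $Z/F$, and

- rate $\frac B{B-1}\cdot\frac SF$,
- subpacketization level $(B-1)F$,
- upload cost $BrN\log B$ bits, where $r=t+2$.

For the MAN-PDA one can take $r=t+1$. Hence $U^*(B,K,t)\le B(t+1)\log B$ for these $B$.

Theorem 3 is proved in Section IV, and Theorems 1 and 2 in Section V.

**Remark.** Dirichlet's theorem supplies infinitely many such primes. For the MAN-PDA, the saving over [4] tends to the factor $K/(t+1)$ as $N\to\infty$, and the rates differ by an amount exponentially small in $N$.

**Remark.** Theorem 3 needs very many servers, but the constant of [4] can already be beaten with four. Let $B=S+1$. Server 0 returns a uniformly random binary combination of the $NF$ subfiles. Server $s$ is asked for that combination plus PDA transmission $s$. Every query is uniform, the rate is $\frac B{B-1}\frac SF$, and the upload is $BFN$. For the MAN-PDA with $K=3$ and $t=1$, this is $12N$ bits, against $24(N-1)$ in [4].

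## IV. Our Achievable Scheme

Fix a basis $e_1,\dots,e_S$ of $\mathbb F_{2^S}$ over $\mathbb F_2$. Fix also a surjective homomorphism $\chi:\mathbb F_B^*\to\mathbb F_{2^S}^*$, and set $\chi(0)=0$.

For each file, the $B$ queries will lie on a line. Through $\chi$, the direction of this line specifies which PDA transmissions each subfile enters.

### A. Example

Take the PDA $[\,1\ \ 2\,]$ and $B=7$. Let $\alpha$ generate $\mathbb F_4^*$, and put $e_1=1$, $e_2=\alpha$ and $\chi(3^i)=\alpha^i$. Then

$$\chi(1)=e_1,\qquad\chi(3)=e_2,\qquad\chi(2)=e_1+e_2.$$

For file $n$, server $b$ receives the single symbol $x_n+ba\in\mathbb F_7$, with $x_n$ uniform. The direction $a$ is $0$, $1$, $3$ or $2$ according as the file is demanded by nobody, user 1, user 2 or both. The scheme of [4] uses one symbol for each user.

### B. General Description

**Lemma 1.** Let $\ell_1,\dots,\ell_m$ be nonzero linear forms on a finite-dimensional $\mathbb F_B$-space. Let $\tau_1,\dots,\tau_m\in\mathbb F_{2^S}^*$ satisfy $\tau_i=\chi(c)\tau_j$ whenever $\ell_i=c\ell_j$. If $B$ is large in terms of $m$ and $S$, some $x$ satisfies $\chi(\ell_i(x))=\tau_i$ for all $i$.

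*Proof.* We may assume that no two forms are proportional. By avoiding at most $m^2$ hyperplanes, choose $x_1$ with every $\ell_i(x_1)\ne0$, and then $x_0$ with the ratios $\rho_i=\ell_i(x_0)/\ell_i(x_1)$ distinct.

Weil's bound [13, Theorem 5.41] gives

$$\Big|\sum_z\prod_i\psi_i(z+\rho_i)\Big|=O(m\sqrt B)$$

for multiplicative characters $\psi_i$ that are not all trivial. Expand the $m$ conditions in characters. The number of solutions $x=x_0+zx_1$ is then $B(2^S-1)^{-m}+O(m\sqrt B)>0$. ∎

Let $T_f$ be the set of columns with a star in row $f$.

**Lemma 2.** With $B$ and $r$ as in Theorem 3, there are vectors $a_I\in\mathbb F_B^r$, for $I\subseteq[K]$, and linear forms $\phi_f$ such that

$$\chi(\phi_f(a_I))=\sum_{k\in I\setminus T_f}e_{p_{f,k}}\quad\text{for all }f,I.\tag{1}$$

*Proof.* The integers in a row are distinct, so the right side vanishes exactly when $I\subseteq T_f$.

For $r=t+2$, draw $a_1,\dots,a_K$ independently and uniformly, and put $a_I=\sum_{k\in I}a_k$. For large $B$, the following holds with positive probability. For every $f$, the vectors $a_k$ with $k\in T_f$, together with any one or two vectors $a_I$ indexed by distinct nonempty $I\subseteq[K]\setminus T_f$, are independent. Indeed, each such family consists of at most $r$ independent uniform vectors, and the number of families does not depend on $B$.

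Consider the space of forms vanishing on $\{a_k:k\in T_f\}$. On this space, the evaluations at these $a_I$ are nonzero and pairwise non-proportional. Lemma 1 therefore supplies $\phi_f$.

For the MAN-PDA, let $r=t+1$ and $\phi_T(x)=\det((a_k)_{k\in T},x)$. Signs do not matter, because $\chi(-1)=1$. Start with independent $a_1,\dots,a_t$. Choose each later $a_k$ by Lemma 1, so that $\chi(\phi_T(a_k))=e_{T+k}$ for all $t$-sets $T\subseteq[k-1]$. These forms are nonzero and pairwise non-proportional, because all earlier maximal minors are nonzero. By symmetry of the determinant up to sign, the identity then holds whenever $k\notin T$.

Now seek $a_I=\sum_{k\in I}\xi_ka_k$. For $T\not\supseteq I$, the value $\phi_T(a_I)$ is a nonzero form in $\xi$. If the form for $T$ is $c$ times the form for $T'$, then $I\setminus T=I\setminus T'$, and $e_{T+k}=\chi(c)e_{T'+k}$ on this set. Summing over $k$ shows that the targets in (1) are consistent, so Lemma 1 supplies $\xi$. ∎

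**Placement Phase.** Let $\mathbb F$ have characteristic 2 and contain a primitive $B$-th root of unity $\omega$. Split file $n$ into packets $W^f_{n,\gamma}$, where $f\in[F]$ and $\gamma\in\mathbb F_B^*$. User $k$ stores those with $k\in T_f$.

**Private Delivery Phase.** Put $I_n=\{k:d_k=n\}$, and draw independent uniform $x_1,\dots,x_N\in\mathbb F_B^r$. Server $b\in\mathbb F_B$ receives $q_n=x_n+ba_{I_n}$ for all $n$. Identifying $\mathbb F_{2^S}$ with $\mathbb F_2^S\subseteq\mathbb F^S$, it broadcasts

$$A_b=\sum_{n,f,\gamma}\omega^{\gamma\phi_f(q_n)}\,W^f_{n,\gamma}\;\chi(1/\gamma)\in\mathbb F^S.$$

**Decoding.** Fix $\zeta\in\mathbb F_B^*$, and write $\theta_{n,f}=\phi_f(a_{I_n})$. When $\theta_{n,f}\ne0$, put

$$\widetilde W_n^f=\omega^{\gamma\phi_f(x_n)}W^f_{n,\gamma},\qquad\gamma=\zeta/\theta_{n,f}.$$

Since $B=1$ in $\mathbb F$, orthogonality gives

$$\sum_b\omega^{-\zeta b}A_b=\sum_{\theta_{n,f}\ne0}\widetilde W^f_n\,\chi(\theta_{n,f}/\zeta).$$

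Apply the binary matrix of multiplication by $\chi(\zeta)$. By (1), coordinate $s$ of the result is $\sum_{p_{f,k}=s}\widetilde W^f_{d_k}$.

By the PDA property, each user in this sum caches every term except its own, and so recovers one packet. As $\zeta$ ranges over $\mathbb F_B^*$, it recovers the whole subfile. Repeated demands need no separate treatment.

**Privacy, Rate and Upload Cost.** Each query is uniform on $\mathbb F_B^{rN}$ for every $\mathbf d$. Each server sends $S$ packets, and a file has $(B-1)F$ packets. This proves Theorem 3. ∎

## V. Converse

Fix an efficient sequence, and put $F=\binom Kt$, $S=\binom K{t+1}$ and $\lambda=L/F$.

We first show that the answers must align as in the MAN scheme. The subspaces along which they align may vary with the demands, and this could let users share query bits. We then show that such variation costs enough entropy elsewhere in the query to cancel the saving.

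### A. Structure of the Answers

Write a query as $u=(b,q)$, including its server index. Its answer map $A_u$ has image $V_u$, of dimension $r_u$. Let $\mathcal Q$ be the set of the $B$ queries sent. By privacy, a uniform member $u$ of $\mathcal Q$ has a law $\mu$ independent of $\mathbf d$. Moreover,

$$H(u)=\log B+U/B,\qquad\mathbb E\,r_u\le RL/B.$$

Comparing a library $w$ with the zero library gives the following consequence of correctness.

> **(C)** If $A_vw=0$ for all $v\in\mathcal Q$ and $w$ vanishes on the cache of user $k$, then $w$ vanishes on file $d_k$.

Let $\mathcal W_{n,T}$ be the coordinate subspace of the packets of file $n$ cached by exactly the users in $T$. Set aside $N_0=\lceil\sqrt{NL}\rceil$ *reserved* files, and let $\Omega_T$ be the sum of their spaces $\mathcal W_{n,T}$. For unreserved $n$, define

$$\kappa_T(u)=\ker A_u\cap\Omega_T,\qquad\Gamma_u(n,T)=\ker A_u\cap(\Omega_T\oplus\mathcal W_{n,T}),$$

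$$\ell_u(n,T)=\dim A_u(\Omega_T\oplus\mathcal W_{n,T})-\dim A_u(\Omega_T).$$

The map $A_u$ is injective on $\Omega_T/\kappa_T(u)$. If $\ell_u(n,T)=0$, let

$$x_{n,T}(u):\mathcal W_{n,T}\to\Omega_T/\kappa_T(u)$$

be the unique linear map with $A_u\,x_{n,T}(u)=A_u$ on $\mathcal W_{n,T}$. Otherwise put $x_{n,T}(u)=0$. Both $\kappa_T(u)$ and $x_{n,T}(u)$ are determined by $\Gamma_u(n,T)$.

Call $(\mathbf d,\mathcal Q)$ *regular* if the demands are distinct and unreserved, and the following hold for all distinct $u,v\in\mathcal Q$, all $t$-sets $T$ and all $(t+1)$-sets $G$.

- **(R1)** $\kappa_T(u)=\kappa_T(v)$. Also, $x_{n,T}(u)=x_{n,T}(v)$ unless $n=d_k$ for some $k\notin T$.
- **(R2)** Put $\Delta_{k,T}(u,v)=\operatorname{im}(x_{d_k,T}(u)-x_{d_k,T}(v))$. The space $D_G(u,v)=A_u\Delta_{k,G-k}(u,v)$ is the same for all $k\in G$.
- **(R3)** $\dim D_G(u,v)\le\lambda$, and $\dim\sum_GD_G(u,v)=S\lambda/(B-1)$.

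**Lemma 3.** The reserved files can be chosen so that, for independent uniform unreserved demands, $(\mathbf d,\mathcal Q)$ is regular with probability $1-o(1)$.

*Proof.* We adapt the acyclic argument of [6], [7] and examine its equality case.

*Step 1: a rank bound.* Fix distinct unreserved demands and $u\in\mathcal Q$. Define $z(w)=(A_vw)_{v\ne u}$ on $\ker A_u$.

For $k\notin T$, with $T$ of any size, let $\Lambda_{k,T}$ be a complement of $\kappa_T(u)$ in $\Gamma_u(d_k,T)$. It projects injectively into $\mathcal W_{d_k,T}$, with codimension $\ell_u(d_k,T)$.

For an ordering $\sigma$ of the users, let $\Lambda_\sigma$ be the direct sum of the $\Lambda_{k,T}$ in which $k$ precedes all of $T$. Let $g_\sigma$ be the sum of $\dim\mathcal W_{d_k,T}$ over the same pairs.

Take a nonzero $w\in\Lambda_\sigma$, and let $k$ be the first user with a nonzero component. Then $w$ vanishes on cache $k$ but not on file $d_k$. By (C), $z(w)\ne0$. So $z$ is injective on $\Lambda_\sigma$, and with $\ell=\sum_{k,T}\ell_u(d_k,T)$,

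$$\gamma:=\sum_{v\ne u}r_v-g_\sigma+\ell\ge0.\tag{2}$$

*Step 2: averaging.* Choose the reserved set, the distinct demands, $u\in\mathcal Q$ and $\sigma$ uniformly.

Among any $N_0+1$ subspaces of $V_u$, the dimensions that each adds to the span of the others total at most $r_u$. The reserved files and $d_k$ are exchangeable and independent of $u$. Hence $\mathbb E\ell=O(L/N_0)=o(1)$.

Let $\tau$ be the number of users caching a uniformly chosen packet, and put $\rho(\tau)=(K-\tau)/(\tau+1)$. We have $\mathbb E\tau\le t$, and $\rho$ is decreasing and strictly convex. Therefore, for some $c=c(K,t)>0$,

$$\mathbb Eg_\sigma=L\,\mathbb E\rho(\tau)\ge L\rho(t)+cL\Pr(\tau\ne t).$$

On the other hand,

$$\mathbb E\sum_{v\ne u}r_v\le\frac{B-1}BRL\le L\rho(t)+o(1).$$

With (2), these bounds give $R\ge R_0-o(1)$, $\mathbb E\gamma=o(1)$ and $L\Pr(\tau\ne t)=o(1)$.

By integrality and a union bound, the following holds with probability $1-o(1)$: we have $\gamma=\ell=0$ for all $u$ and $\sigma$, and every packet of every demanded file is cached by exactly $t$ users. Fix a reserved set for which this remains true. Independent demands are distinct with probability $1-o(1)$, so it also holds for them. On this event, $z$ maps every $\Lambda_\sigma$ bijectively onto $\bigoplus_{v\ne u}V_v$.

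*Step 3: equality.* Let $\sigma$ list a set $I$ of users last. Suppose that $w\in\ker A_u$ is supported on spaces $\mathcal W_{n,T}$ with $T\subseteq I$, and vanishes on the files $d_i$ with $i\notin I$. Write $z(w)=z(w')$ with $w'\in\Lambda_\sigma$.

Only users in $I$ can have nonzero components in $w'$. Otherwise the first user $i$ with such a component lies outside $I$, and $w-w'$ contradicts (C) for user $i$.

Take $I=T$, a $t$-set. No user in $T$ precedes $t$ others, so $w'=0$. Thus $z$ vanishes on $\Gamma_u(n,T)$ unless $n=d_k$ with $k\notin T$. This gives $\Gamma_u(n,T)\subseteq\Gamma_v(n,T)$, and symmetry gives (R1).

Next take $I=G$, a $(t+1)$-set, with any chosen $k\in G$ listed first in $G$. We obtain

$$z(\Gamma_u(d_j,G-j))\subseteq z(\Lambda_{k,G-k})\quad\text{for all }j\in G.$$

Hence $C_G=z(\Gamma_u(d_k,G-k))$ does not depend on $k$, and it has dimension $\dim\mathcal W_{d_k,G-k}$. Also $\bigoplus_GC_G=\bigoplus_{v\ne u}V_v$.

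The projection of $C_G$ to $V_v$ is $A_v\Delta_{k,G-k}(v,u)$. This proves (R2) and shows that $\sum_GD_G(v,u)=V_v$. Since $\sum_{v\ne u}r_v=g_\sigma$ for every $u$, each $r_v$ equals $g_\sigma/(B-1)$.

Finally, for distinct $j,k\in G$, the independent variables $\dim\mathcal W_{d_j,G-j}$ and $\dim\mathcal W_{d_k,G-k}$ agree with probability $1-o(1)$. So both equal one fixed value with probability $1-o(1)$. Any two $t$-sets are connected by exchanges, so this value is common to all of them and must be $L/F$. This proves (R3). ∎

From now on, $T$ always denotes a $t$-set and $G$ a $(t+1)$-set.

### B. Two Auxiliary Lemmas

**Lemma 4.** Let $\mathcal E$ be a random $B$-element subset of a finite set. Let $\xi$ be a uniform member of $\mathcal E$, with law $\nu$. Suppose that the function $Y$ is always constant on $\mathcal E$, and that the function $X$ is injective on $\mathcal E$ except with probability $\beta$. Then, for every law $\pi$ of $\xi$,

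$$H_\pi(X\mid Y)\ge\log B-(B-1)\Big(\mathrm{KL}(\nu\|\pi)+\beta\log\frac e\beta\Big).$$

*Proof.* Work in nats and assume that the divergence is finite. The logarithmic Sobolev inequality for the uniform measure on $B$ points [14, Theorem A.1] states that, if $\mathbb Ef^2=1$, then

$$\mathbb Ef^2\ln f^2\le\frac{B\ln(B-1)}{B-2}\operatorname{Var}f.$$

The constant is read as 2 when $B=2$, and it is always at most $B$.

Take $f=\sqrt{B\theta}$ for a probability vector $\theta$. The average of $f_if_j$ over $i\ne j$ equals $1-\frac B{B-1}\operatorname{Var}f$. By the AM–GM inequality, this average is at least $g(\theta):=B\prod_i\theta_i^{1/B}$. Thus

$$\ln B-H(\theta)\le(B-1)(1-g(\theta)).\tag{3}$$

Extend $\pi$ to $(\xi,\mathcal E)$ using the kernel $\nu(\mathcal E\mid\xi)$, taking $\mathcal E=\{\xi\}$ when $\nu(\xi)=0$. Call $\mathcal E$ good if $X$ takes $B$ values on it.

Since $\mathcal E$ determines $Y$, we have $H_\pi(X\mid Y)\ge H_\pi(X\mid\mathcal E)$. Apply (3) to the good sets and $\ln B\le B-1$ to the others. This gives $\ln B-H_\pi(X\mid Y)\le(B-1)(1-\Sigma)$, where

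$$\Sigma=\sum_{\mathcal E\text{ good}}\pi(\mathcal E)\,g\big(\pi(\cdot\mid\mathcal E)\big)=\sum_{\mathcal E\text{ good}}\nu(\mathcal E)\prod_{\xi\in\mathcal E}\Big(\frac{\pi(\xi)}{\nu(\xi)}\Big)^{1/B}.$$

From $e^{-x}\ge1-x$ we get

$$\Sigma\ge1-\beta-\mathbb E_\nu[\mathbf 1_{\rm good}\ln(\nu/\pi)].$$

By the log-sum inequality, the remaining sets contribute at least $\beta\ln\beta$ to the divergence. So the last expectation is at most $\mathrm{KL}(\nu\|\pi)+\beta\ln(1/\beta)$. ∎

For $B=2$, (R3) makes the spaces $D_G$ independent. For larger $B$ they are dependent, and we need a substitute.

Fix a regular pair and distinct $u,v\in\mathcal Q$. Write $D_G=D_G(u,v)$ and $E_G=\sum_{v'\ne u}D_G(u,v')$, so that $\dim E_G\le(B-1)\lambda$. Given disjoint sets $J$ and $I$ of users, say that $k\notin J\cup I$ is *blocked by* $I$ if

$$D_G\subseteq\sum_{k'\in I\setminus G}E_{G-k+k'}\quad\text{for every }G\supseteq J+k.$$

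**Lemma 5.** Let $m=(B-1)^2$ and $t\ge2m$. Choose an $m$-set $J$ and an ordering of the other users uniformly. The expected number of users blocked by their predecessors is $O_B(K\log t/t)$.

*Proof.* List the sets $G$ in any order. Let $\lambda w_G$ be the dimension that $D_G$ adds to the span of the earlier spaces. By (R3), $w_G\in[0,1]$ has mean $1/(B-1)$, and hence variance at most $1/(B-1)$. For every family $\mathcal F$,

$$\dim\sum_{G\in\mathcal F}D_G\ge\lambda\sum_{G\in\mathcal F}w_G.\tag{4}$$

Let $\bar w_J$ be the mean of $w_G$ over $G\supseteq J$. By the spectrum of the Johnson graph [15], averaging a function from $i$-sets to $(i-1)$-sets multiplies its variance by at most

$$\frac{(i-1)(K-i)}{i(K-i+1)}\le\frac{i-1}i.$$

Hence $\operatorname{Var}\bar w_J\le m/((t+1)(B-1))$. By Chebyshev's inequality, $\bar w_J\ge1/(2B)$ except with probability $O_B(1/t)$. The exceptional $J$ contribute $O_B(K/t)$ to the expectation. Fix any other $J$.

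Fix $I$, and let $\mathcal D$ be the set of users it blocks. Mark each subset of $\mathcal D$ independently with probability $\delta=1/(4B^2)$. Let $E$ be the sum of the spaces $E_G$ for which $G\supseteq J$ and $G\cap\mathcal D$ is marked.

Suppose that $G\supseteq J$ and that $(G\cap\mathcal D)-k$ is marked for some $k\in G\cap\mathcal D$. Then $D_G\subseteq E$, because $k$ is blocked and $I\cap\mathcal D=\emptyset$. Apply (4) to these $G$ and average over the marks. For uniform $G\supseteq J$, this gives

$$\bar w_J-\mathbb E_G(1-\delta)^{|G\cap\mathcal D|}\le(B-1)\delta.$$

The set $G\setminus J$ is a uniform sample of at least $t/2$ users outside $J$. Maclaurin's inequality therefore yields

$$\frac1{4B}\le\mathbb E_G(1-\delta)^{|G\cap\mathcal D|}\le\exp\Big(-\frac{\delta|\mathcal D|t}{2K}\Big).$$

So every $I$ blocks at most $b_0=8B^2\ln(4B)K/t$ users. When $i$ users remain to be ordered, the next one is blocked with probability at most $\min(1,b_0/i)$. Summing over $i\le K$ proves the lemma. ∎

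### C. The Entropy Contributed by One File

Write $x_n=(x_{n,T})_T$ and $x_n^I=(x_{n,T})_{T\supseteq I}$. Fix $\varepsilon>0$. Split the unreserved files into sets $\mathcal C$ and $\mathcal P$ with $|\mathcal P|\ge\varepsilon N$, and put

$$c(u)=\big((\kappa_T(u))_T,\ (x_n(u))_{n\in\mathcal C}\big).$$

For independent $u\sim\mu$ and uniform $n\in\mathcal P$, define

$$\eta=H(x_n(u)\mid n,c(u)).$$

Suppose that $\eta\ge\alpha-o(1)$, uniformly in $\mathcal C$. Then some file can be moved from $\mathcal P$ to $\mathcal C$ so that $H(c(u))$ increases by at least $\alpha-o(1)$. Starting from $\mathcal C=\emptyset$, we can do this $(1-\varepsilon-o(1))N$ times. Since $H(u)\ge H(c(u))$ and $\varepsilon$ is arbitrary,

$$U^*\ge B\alpha.\tag{5}$$

It remains to bound $\eta$.

*Splitting the entropy.* Draw $\mathbf d$ uniformly from $\mathcal P^K$, then $\mathcal Q$, then a uniform pair of distinct $u,v\in\mathcal Q$. Let $\nu$ be this law conditioned on regularity.

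Regularity fails with probability $\varepsilon^{-K}o(1)=o(1)$, uniformly in $\mathcal C$. So under $\nu$, the pair $(u,\mathbf d)$ has density at most $1+o(1)$ with respect to $\mu\times\text{uniform}$. In particular,

$$H_\nu(\mathbf d\mid u)\ge K\log|\mathcal P|-o(1).\tag{6}$$

Let $\pi$ be $\nu$ together with an independent uniform $n\in\mathcal P$.

Fix a nonempty set $J$ of $m\le t$ users, and an ordering of the other users. For $j\in J$, put

$$y_j(u)=x_{d_j}^{J-j}(u),\qquad Y_j=\big(d_j,\ c(u),\ x_{d_j}^{\{j\}}(u)\big),$$

$$\theta_j=H_\nu(y_j(u)\mid Y_j),\qquad h_j=H_\nu(y_j(v)\mid y_j(u),Y_j).$$

By (R1), $Y_j$ is the same for all members of $\mathcal Q$. Thus $y_j(u)$ and $y_j(v)$ have the same law given $Y_j$, and $h_j\le\theta_j$.

The tuple $x_n^{\{j\}}$ contains $x_n^J$ and every $x_n^{J-j'}$ with $j'\in J-j$. We may therefore apply the chain rule to $x_n^J$ followed by the tuples $x_n^{J-j}$. Using the density bound and the concavity of conditional entropy to change measure, we obtain

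$$(1+o(1))\,\eta\ge H_\pi(x_n^J(u)\mid n,c(u))+\sum_{j\in J}\theta_j.\tag{7}$$

*The cost of describing the alignment.* Put $\Delta_{k,T}=\sum_{v'\ne u}\Delta_{k,T}(u,v')$, and let

$$\Phi=(\Delta_{k,T})_{T\supseteq J,\ k\notin J}.$$

These spaces do not depend on the choice of $u\in\mathcal Q$, and they vanish when $k\in T$. For $j\in J$ and $k\notin T$, (R2) gives

$$A_u\Delta_{k,T}=A_u\Delta_{j,T+k-j}.$$

Recall that $A_u$ is injective on $\Omega_T/\kappa_T(u)$. Hence $\Phi$ is determined by $u$, $d_j$ and the values of $y_j$ at the other $B-1$ queries. Listing those queries in random order gives

$$H_\nu(\Phi\mid u,d_j)\le(B-1)h_j.$$

Fix $j\in J$, and regard $\pi$ as a law of $\xi=(u,d_j,\Phi,n)$. For $k\notin J$, let $\nu_k$ be the law of $(u,d_j,\Phi,d_k)$ under $\nu$. By subadditivity and (6),

$$\sum_{k\notin J}\mathrm{KL}(\nu_k\|\pi)=\sum_{k\notin J}\big(\log|\mathcal P|-H_\nu(d_k\mid u,d_j,\Phi)\big)\le(B-1)h_j+o(1).\tag{8}$$

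*One term for each user.* For $k\notin J$, obtain $X_k$ from $x_n^J(u)$ by reducing the values of each $x_{n,T}(u)$ modulo $\sum_{k'<k}\Delta_{k',T}$. Define $X_k^+$ in the same way with $k'\le k$. Here $k'$ ranges over the users outside $J$, in the chosen order. The chain rule gives

$$H_\pi(x_n^J(u)\mid n,c(u))\ge\sum_{k\notin J}H_\pi\big(X_k\mid X_k^+,d_j,\Phi,n,c(u)\big).$$

Under $\nu_k$, the variable $\xi$ is a uniform member of $\{(v',d_j,\Phi,d_k):v'\in\mathcal Q\}$. The conditioning variables are constant on this set, by (R1) and the definition of $\Delta_{k,T}$. Let $\beta_k$ be the probability that $X_k$ is not injective on it.

Apply Lemma 4 to each term, and use (7) and (8). For every $j\in J$,

$$(1+o(1))\,\eta\ge(K-m)\log B+\sum_{i\in J}\theta_i-(B-1)^2h_j-(B-1)\sum_{k\notin J}\beta_k\log\frac e{\beta_k}-o(1).\tag{9}$$

Finally, suppose that $X_k$, with $n=d_k$, agrees at $u$ and $v$. Then $\Delta_{k,T}(u,v)\subseteq\sum_{k'<k}\Delta_{k',T}$ for all $T\supseteq J$. Applying $A_u$ shows that $k$ is blocked by its predecessors for the pair $(u,v)$.

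### D. Proof of Theorem 1

Let $B=2$ and $m=\min(t,2)$. By (R3), the spaces $D_G=E_G$ are nonzero and independent. So no user is blocked, and every $\beta_k$ is zero.

If $t=1$, then (9) and $h_j\le\theta_j$ give $\eta\ge K-1-o(1)$.

Now let $t\ge2$. We always have $y_j(u)\ne y_j(v)$, because $D_G\ne0$ for $G\supseteq J$. Condition on $Y_j$, and let $p$ be the common law of these two variables. Apply Gibbs' inequality with the kernel $p(y')/(1-p(y))$ on $y'\ne y$. Since $p(1-p)\le1/4$,

$$h_j\le\theta_j+\mathbb E\log\big(1-p(y_j(u))\big)\le2\theta_j-2.$$

As $|J|=2$, it follows that $\sum_{i\in J}\theta_i\ge2+\min_jh_j$. Then (9) gives $\eta\ge K-o(1)$.

In both cases, (5) and the scheme of [4] complete the proof. ∎

### E. Proof of Theorem 2

Let $m=(B-1)^2$. By enlarging $c_B$, we may assume that $t\ge2m$.

Sum the bound of Lemma 5 over the ordered pairs in $\mathcal Q$, and average under $\nu$. This shows that some $J$ and some ordering satisfy $\sum_k\beta_k=O_B(K\log t/t)$. The function $\beta\log(e/\beta)$ is concave and increasing on $[0,1]$, so

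$$\sum_k\beta_k\log(e/\beta_k)=O_B(K\log^2t/t).$$

Choose $j$ to minimize $h_j$. Then $\sum_{i\in J}\theta_i\ge(B-1)^2h_j$. Since also $m=O_B(K/t)$, inequality (9) gives

$$\eta\ge K\log B-O_B(K\log^2t/t)-o(1).$$

Again, (5) and the scheme of [4] complete the proof. ∎

## VI. Conclusion

Among efficient linear schemes with uncoded placement, the upload of [4] has the optimal leading constant for two servers and $t\ge2$. That constant is also asymptotically optimal for fixed $B$ as $t$ grows. For suitable large $B$, cooperation reduces it by the factor $K/(t+1)$.

For two servers and $t=1$, our bounds differ by one bit per file per server. We have no converse matching Theorem 3. The lower bounds also do not cover nonlinear answers, coded placement, or subpacketization of order $N$ or more.
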